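\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\def\bW{\mathbf{W}}
\def\bV{\mathbf{V}}
\def\bU{\mathbf{U}}
\def\bx{\mathbf{x}}
\def\ba{\mathbf{a}}
\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}
\def\bh{\mathbf{h}}
\def\O{\mathcal{O}}
\def\B{\mathcal{B}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Excess Risk Bounds for Gradient Descent\\ on Two-Layer and Three-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Lei, Wang, Ying and Zhou proved excess risk bounds for gradient descent (GD) on two-layer and three-layer neural networks (NNs) with the square loss and a general scaling parameter $c$. We give one short, self-contained proof of both bounds. A secant identity compares two parameter vectors using only the residuals at those two points, which replaces the Hessian analysis of the loss and the almost co-coercivity lemmas. A geometrically weighted sum then bounds the training error deterministically, which removes the coupling between optimization and generalization. The architecture enters only through bounds on two derivatives of the network. The proof also needs weaker hypotheses. For two-layer NNs, width $m\gtrsim(\eta T)^{1/c}$ suffices for $T$ steps of size $\eta$, in place of $m\gtrsim(\eta T)^{3/(2c)}$. For three-layer NNs, it covers the scaling $c=1/2$, which was left open in that work.
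\end{abstract}

\section{Introduction}

Neural networks trained by gradient descent often predict well even when they have more parameters than training examples. Theoretical explanations have been sought through norm-based uniform convergence \cite{bartlett} and through the neural tangent kernel (NTK) \cite{jacot}. The second approach compares the network with a kernel method, and has recently produced minimax rates for wide deep networks \cite{zhou1,zhou2}.

Algorithmic stability \cite{bousquet,hardt,leiying} offers a route that needs no kernel. Richards and Rabbat \cite{rabbat} showed that weak convexity controls the stability of GD, and that wide networks have nearly convex losses. For two-layer NNs with the square loss and scaling $c=1/2$, Richards and Kuzborskij \cite{richards} obtained an oracle inequality at width $m\gtrsim(\eta T)^5$. Lei, Jin and Ying \cite{leijin} lowered the width to $(\eta T)^3$ under an extra condition on the population risk of the iterates. Wang, Lei, Wang, Ying and Zhou \cite{wang} removed that condition and treated general scalings and three-layer NNs.

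The proof in \cite{wang} is long for two reasons. First, the curvature of the loss between two GD trajectories is bounded in terms of their distance, which is the quantity to be estimated. Second, the optimization error is bounded in terms of the generalization error, which depends in turn on the training errors. Each loop is closed by a separate argument with its own width condition, and the whole analysis is done once per architecture.

\medskip
\noindent{\bf Contributions.} We show that neither loop is needed.

\smallskip
$\bullet$ We prove an oracle inequality with explicit constants for GD on any smooth least-squares model (Theorem~\ref{thm:oracle}). Its proof uses two algebraic identities, a telescoping sum and the triangle inequality in $L^2$. It invokes no result from the literature.

\smallskip
$\bullet$ We deduce both excess risk theorems of \cite{wang} (Theorems 4 and 8 there\footnote{Numbered references to \cite{wang} follow the arXiv version.}) by differentiating the network twice along a line.

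\smallskip
$\bullet$ Each of our two network theorems has a single width condition, which involves neither the sample size nor a risk minimizer. At $c=1/2$, the two-layer requirement drops from $(\eta T)^3$ to $(\eta T)^2$, and three-layer NNs are now included.

\section{Problem Formulation}

The sample $S=\{z_i=(\bx_i,y_i)\}_{i=1}^n$ consists of independent draws from a distribution $P$ on $\Z=\X\times\Y\subseteq\R^d\times\R$. For a model $f_\bW$, the residual, loss, empirical risk and population risk are
\[
r(\bW;z)=f_\bW(\bx)-y,\quad \ell(\bW;z)=\tfrac12 r(\bW;z)^2,\quad L_S(\bW)=\frac1n\sum_{i=1}^n\ell(\bW;z_i),\quad L(\bW)=\E_z[\ell(\bW;z)].
\]
Parameters are treated as vectors with Euclidean (Frobenius) norm $\|\cdot\|_2$, and $\|\cdot\|_{op}$ is the spectral norm. Fix a width $m$, a scaling $c\in[1/2,1]$, output weights $\ba\in\{-1,+1\}^m$, and an activation $\sigma$ that acts on vectors coordinatewise.

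\smallskip
\noindent\textbf{Two-layer NNs.} Here $\bW\in\R^{m\times d}$ and $f_\bW(\bx)=m^{-c}\langle\ba,\sigma(\bW\bx)\rangle$.

\smallskip
\noindent\textbf{Three-layer NNs.} Here $\bW=(\bW^{(1)},\bW^{(2)})\in\R^{m\times d}\times\R^{m\times m}$, both matrices are trained, and
\[
f_\bW(\bx)=m^{-c}\big\langle\ba,\sigma\big(m^{-c}\,\bW^{(2)}\sigma(\bW^{(1)}\bx)\big)\big\rangle .
\]

\noindent\textbf{Target of Analysis.} From a fixed point $\bW_0$, GD with step size $\eta>0$ computes
\begin{equation}\label{eq:gd}
\bW_{t+1}=\bW_t-\eta\nabla L_S(\bW_t),\qquad t=0,\dots,T-1.
\end{equation}
As in \cite{wang}, we take $\eta T\ge1$ and let $\bW^*$ be a minimizer of $L$. The goal is to bound $\E[L(\bW_T)]-L(\bW^*)$ in terms of the approximation error
\[
\Lambda_\lambda=\min_{\bW}\Big\{L(\bW)+\frac\lambda2\|\bW-\bW_0\|_2^2\Big\}-L(\bW^*)
\]
at $\lambda=1/(\eta T)$. We write $\bW^*_\lambda$ for a point attaining this minimum, and $[T]=\{1,\dots,T\}$. Our assumptions on the networks are those of \cite{wang}, except that we need no bound on $\ell(\mathbf 0;z)$.

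\begin{ass}[Activation]\label{ass:act}
$\sigma$ is twice differentiable, and $|\sigma|$, $|\sigma'|$, $|\sigma''|$ are bounded on $\R$ by positive constants $B_\sigma$, $B_{\sigma'}$, $B_{\sigma''}$.
\end{ass}

\begin{ass}[Data and initialization]\label{ass:data}
Every $z=(\bx,y)\in\Z$ satisfies $\|\bx\|_2\le c_\bx$, $|y|\le c_y$ and $\ell(\bW_0;z)\le c_0$.
\end{ass}

The symbols $\O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants independent of $m,n,d,\eta$ and $T$.

\section{Main Results}

\subsection{Smooth Least-Squares Models}

Let $f_\bW$ be any model that is twice differentiable in $\bW$ and has bounded initial residuals. Put
\[
b=\sup_{z\in\Z}|r(\bW_0;z)|,\qquad \B=\big\{\bW:\|\bW-\bW_0\|_2\le2b\sqrt{\eta T}\big\}.
\]
The results of this subsection require numbers $G$ and $H$ such that
\begin{equation}\label{eq:reg}
\|\nabla f_\bW(\bx)\|_2\le G,\quad \|\nabla^2f_\bW(\bx)\|_{op}\le H\quad(\bW\in\B,\ \bx\in\X),\qquad\text{and}\qquad \eta(G^2+bH)\le1.
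\end{equation}
We verify \eqref{eq:reg} for both networks in Appendix~\ref{app:nets}. Throughout, $\{\bW_t\}$ is the sequence \eqref{eq:gd}, and
\[
\epsilon=bH,\qquad K=e^{\epsilon\eta T}.
\]
The next three theorems are proved in Appendix~\ref{app:general}.

\begin{theorem}[Generalization error]\label{thm:gen}
If \eqref{eq:reg} holds, then for every $t\in[T]$,
\[
\sqrt{\E[L(\bW_t)]}\le\sqrt{\E[L_S(\bW_t)]}+\frac{2K\eta G^2}{n}\sum_{j=0}^{t-1}\sqrt{\E[L_S(\bW_j)]}.
\]
\end{theorem}

\begin{theorem}[Optimization error]\label{thm:opt}
If \eqref{eq:reg} holds, then for every sample $S$, every parameter $\bU$ and every $t\in[T]$,
\[
L_S(\bW_t)\le L_S(\bU)+\frac{K\|\bU-\bW_0\|_2^2}{2\eta t}.
\]
\end{theorem}

Substituting the second bound into the first gives an oracle inequality.

\begin{theorem}[Excess population risk]\label{thm:oracle}
If \eqref{eq:reg} holds, then
\begin{equation}\label{eq:oracle}
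\E[L(\bW_T)]\le\Big(1+\frac{6K\eta TG^2}{n}\Big)^2\,\inf_{\bU}\Big\{L(\bU)+\frac{K\|\bU-\bW_0\|_2^2}{2\eta T}\Big\}.
\end{equation}
If moreover $\epsilon\eta T=\O(1)$ and $\eta TG^2=\O(n)$, then
\begin{equation}\label{eq:excess}
\E[L(\bW_T)]-L(\bW^*)=\O\Big(\frac{\eta TG^2}{n}L(\bW^*)+\Lambda_{\frac1{\eta T}}\Big).
\end{equation}
\end{theorem}

\subsection{Two-layer Networks with General Scaling}

We use the smoothness constant of \cite{wang},
\[
\rho=c_\bx^2\Big(\frac{B_{\sigma'}^2+B_\sigma B_{\sigma''}}{m^{2c-1}}+\frac{B_{\sigma''}c_y}{m^c}\Big).
\]
The proofs for this subsection are in Appendix~\ref{app:two}.

\begin{theorem}[Excess population risk, two layers]\label{thm:two}
Let Assumptions~\ref{ass:act} and \ref{ass:data} hold and let $c\in[1/2,1]$. If $\eta\le1/\rho$, $\eta Tm^{1-2c}=\O(n)$ and
\begin{equation}\label{eq:width2}
m\gtrsim(\eta T)^{1/c},
\end{equation}
then GD on the two-layer NN satisfies
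\[
\E[L(\bW_T)]-L(\bW^*)=\O\Big(\frac{\eta Tm^{1-2c}}{n}L(\bW^*)+\Lambda_{\frac1{\eta T}}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with Theorem 4 of \cite{wang}]
That theorem has the same conclusion and also assumes $\eta Tm^{1-2c}=\O(n)$. It requires $\eta\le1/(2\rho)$ and three width conditions, one of which forces $m\gtrsim(\eta T)^{3/(2c)}$. Condition \eqref{eq:width2} is the last term of Eq.~(4) in \cite{wang}, and any positive constant is allowed in it. Hence Theorem~\ref{thm:two} contains that theorem.
\end{remark}

Rates follow from $\Lambda_\lambda\le\frac\lambda2\|\bW^*-\bW_0\|_2^2$. We use the complexity condition of \cite{rabbat,wang}, measured from the initialization.

\begin{corollary}\label{cor:rate}
Consider the two-layer NN under Assumptions~\ref{ass:act} and \ref{ass:data}. Suppose $\|\bW^*-\bW_0\|_2\lesssim m^{1/2-\mu}$, where $\mu>0$ and $c+\mu\ge1$. Put $\gamma=c+2\mu-1$, and take $\eta\le1/\rho$ and $\eta T\asymp m^c$.
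\begin{enumerate}
\item[(a)] If $m\asymp n^{1/(2\gamma)}$, then $\E[L(\bW_T)]-L(\bW^*)=\O(1/\sqrt n)$.
\item[(b)] If $L(\bW^*)=0$ and $m\asymp n^{1/\gamma}$, then $\E[L(\bW_T)]=\O(1/n)$.
\end{enumerate}
\end{corollary}

\noindent{\bf Comparison with the Existing Work:}
For $c=\mu=1/2$ the two widths are $n$ and $n^2$, against $n^{3/2}$ and $n^3$ in \cite{leijin,wang}. The restriction $c/3+\mu>1/2$ of \cite[Corollary 5]{wang} is not needed.

Taheri and Thrampoulidis \cite{taheri} obtain much smaller widths for interpolating classifiers, and \cite{taheri2} extends their method to deep networks. These analyses do not give Theorem~\ref{thm:two}. They concern logistic-type losses, whose derivative is bounded by a multiple of the loss, and the square loss lacks this property. The training bound of \cite{taheri} also carries a factor $2$ in front of $L_S(\bU)$, whereas a vanishing excess risk under label noise calls for the factor $1$ of Theorem~\ref{thm:opt}.

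\subsection{Three-layer Networks with General Scaling}

The next theorem is proved in Appendix~\ref{app:three}.

\begin{theorem}[Excess population risk, three layers]\label{thm:three}
Let Assumptions~\ref{ass:act} and \ref{ass:data} hold and let $c\in[1/2,1]$. There is a constant $C$, depending only on the constants in these assumptions, with the following property. If $n\gtrsim\eta T$ and
\begin{equation}\label{eq:width3}
\eta\le\frac{m^{4c-2}}{3B_\sigma^2B_{\sigma'}^2},\qquad m^{2c-\frac12}\ge C\,\eta T\big(\sqrt{\eta T}+\|\bW_0^{(2)}\|_{op}\big),
\end{equation}
then GD on the three-layer NN satisfies
\[
\E[L(\bW_T)]-L(\bW^*)=\O\Big(\frac{\eta T}{n}L(\bW^*)+\Lambda_{\frac1{\eta T}}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with Theorem 8 of \cite{wang}]
That theorem reaches the same conclusion for $c\in(1/2,1]$ and $n\gtrsim\eta T$, under a step size restriction and two width conditions with twelve terms in all. Three of the terms in its Eq.~(6) give
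\[
m\ge C'\max\big\{(\eta T)^4,\ (\eta T)^{\frac1{4c-2}},\ \|\bW_0\|_2^{\frac4{8c-3}}\big\}.
\]
Here $C'$ is a sufficiently large constant that may depend on $c$, as the proof of \cite[Lemma B.2]{wang} requires. These terms already imply \eqref{eq:width3}. Indeed, with $\bar m=m/C'\ge1$ we have $\eta\le\eta T\le\bar m^{4c-2}$ and
\[
\eta T\big(\sqrt{\eta T}+\|\bW_0^{(2)}\|_{op}\big)\le\bar m^{\frac14}\big(\bar m^{\frac18}+\bar m^{2c-\frac34}\big)\le2\bar m^{2c-\frac12}.
\]
Hence Theorem~\ref{thm:three} contains that theorem.
\end{remark}

\noindent{\bf Discussion of the Results:}
The case $c=1/2$ is posed as an open problem in \cite[Remark 4 and Section 5]{wang}. In this case \eqref{eq:width3} allows a constant step size and asks for $m\gtrsim(\eta T)^3+(\eta T)^2\|\bW_0^{(2)}\|_{op}^2$ with a large enough constant. If $\|\bW_0^{(2)}\|_{op}$ and $\|\bW^*-\bW_0\|_2$ are bounded, then $\eta T\asymp\sqrt n$ gives the rate $\O(1/\sqrt n)$ at a width of order $n^{3/2}$.

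\section{Main Idea of the Proof}

We describe the two steps where we depart from \cite{richards,leijin,wang}, and indicate where the tools come from.

\smallskip
\noindent\textit{Generalization error.}
Following \cite{hardt}, we run GD on two samples that differ in one point. As in \cite{leiying,nikolakakis}, we bound the perturbation by training losses, and as in \cite{rabbat,richards}, we need each step to expand distances by a factor of at most $1+\eta\epsilon$. In \cite{richards,leijin,wang} this factor comes from the Hessian of the loss on a segment between the two runs. That Hessian involves the residuals inside the segment, which GD does not control.

We average the gradient of the \emph{model} over the segment instead. The difference of two loss gradients is then a positive semidefinite matrix applied to the displacement, plus errors proportional to the residuals at the two \emph{endpoints}. Those residuals are bounded on average because GD decreases the training loss. No prior estimate of the distance between the runs is needed, and a factor $\sqrt{\eta T}$ is saved at $c=1/2$.

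Averaged Jacobians are a standard device in nonlinear least squares; see \cite{oymak}. The lower bound in Lemma~\ref{lem:secant}(a) is a pointwise form of the weak convexity of a convex function composed with a smooth map \cite{drusvyatskiy}. For logistic-type losses, control by endpoint values was obtained in \cite{taheri} through a local quasi-convexity argument.

\smallskip
\noindent\textit{Optimization error.}
With $D_j=\|\bW_j-\bU\|_2^2$, one step of GD satisfies
\[
2\eta\big(L_S(\bW_{j+1})-L_S(\bU)\big)\le(1+\eta\epsilon)D_j-D_{j+1}.
\]
Summing such inequalities with equal weights leaves the term $\eta\epsilon\sum_jD_j$. A worst-case bound on this term leads to the width $(\eta T)^5$ in \cite{richards}. In \cite{leijin,wang} it is bounded in expectation through the generalization theorem, which couples the two errors. With the weights $(1+\eta\epsilon)^{-j-1}$, the right-hand side telescopes and the term never appears. This is the discrete Gr\"onwall factor familiar from evolution variational inequalities for gradient flows \cite{ags}. What matters here is that its cost $K$ multiplies only $\|\bU-\bW_0\|_2^2$, and not $L_S(\bU)$, so the approximation error absorbs it.

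\smallskip
\noindent\textit{Excess population risk.}
The two bounds now combine by substitution. The table lists the parts of \cite{wang} that are replaced or dropped.

\begin{center}\small
\begin{tabular}{ll}
\toprule
Step in \cite{wang} & In this paper\\
\midrule
Loss Hessian and almost co-coercivity (Lemmas A.2, A.4, B.1, B.3) & identities \eqref{eq:id1}, \eqref{eq:id2}; chain rule\\
Induction for uniform stability (Theorems A.5, B.4) & not needed\\
Preliminary crude bound on the iterates (in Lemma B.2) & not needed\\
Expected distance to the comparator (Lemmas A.6, B.5) & not needed\\
Implicit inequality for the training errors (Lemmas A.7, B.6) & not needed\\
Stability-to-generalization and self-bounding lemmas (Lemmas 1, A.1) & triangle inequality in $L^2$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Both excess risk theorems of \cite{wang} follow from one oracle inequality for smooth least-squares models, under weaker width conditions. We do not know whether \eqref{eq:width2} is necessary. For three-layer NNs with $c=1/2$, condition \eqref{eq:width3} excludes a standard Gaussian $\bW_0^{(2)}$, whose spectral norm is of order $\sqrt m$. Applying Theorem~\ref{thm:oracle} there would require a bound on $H$ that uses the randomness of the initialization. Finally, our proof uses the monotonicity of the training loss, so it does not apply directly to stochastic gradient descent.

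\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proofs for Smooth Least-Squares Models}\label{app:general}

Condition \eqref{eq:reg} is in force throughout this appendix. Since $\B$ is convex, $r(\cdot\,;z)$ is $G$-Lipschitz and $\nabla r(\cdot\,;z)$ is $H$-Lipschitz on $\B$. Note also that $(1+\eta\epsilon)^j\le K$ for $j\le T$.

\subsection{Proof of the Generalization Bound}

\begin{lemma}[Endpoint estimates]\label{lem:secant}
Let $F=\frac1n\sum_{i\in I}\ell(\cdot\,;z_i)$ with $I\subseteq[n]$. Let $\bW,\bV\in\B$ with $F(\bW)\le b^2/2$, and put $\Delta=\bV-\bW$.
\begin{enumerate}
\item[(a)] $-\frac\epsilon2\|\Delta\|_2^2\le F(\bV)-F(\bW)-\langle\nabla F(\bW),\Delta\rangle\le\frac1{2\eta}\|\Delta\|_2^2$.
\item[(b)] If also $F(\bV)\le b^2/2$, then $\big\|\Delta-\eta\big(\nabla F(\bV)-\nabla F(\bW)\big)\big\|_2\le(1+\eta\epsilon)\|\Delta\|_2$.
\end{enumerate}
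\end{lemma}

\begin{proof}
Write $r_i=r(\cdot\,;z_i)$, $\ell_i=r_i^2/2$ and $\bg_i=\int_0^1\nabla r_i(\bW+s\Delta)\,ds$. Then $\|\bg_i\|_2\le G$, and $\bg_i$ is within distance $\frac H2\|\Delta\|_2$ of both $\nabla r_i(\bW)$ and $\nabla r_i(\bV)$. From $r_i(\bV)=r_i(\bW)+\langle\bg_i,\Delta\rangle$ and $\nabla\ell_i=r_i\nabla r_i$ we get
\begin{gather}
\ell_i(\bV)-\ell_i(\bW)-\langle\nabla\ell_i(\bW),\Delta\rangle=\tfrac12\langle\bg_i,\Delta\rangle^2+r_i(\bW)\langle\bg_i-\nabla r_i(\bW),\Delta\rangle,\label{eq:id1}\\
\nabla\ell_i(\bV)-\nabla\ell_i(\bW)=\bg_i\bg_i^\top\Delta+r_i(\bV)\big(\nabla r_i(\bV)-\bg_i\big)+r_i(\bW)\big(\bg_i-\nabla r_i(\bW)\big).\label{eq:id2}
\end{gather}
Apply $\frac1n\sum_{i\in I}$ to both identities. The matrix $A=\frac1n\sum_{i\in I}\bg_i\bg_i^\top$ has its eigenvalues in $[0,G^2]$, and the Cauchy--Schwarz inequality gives $\frac1n\sum_{i\in I}|r_i(\bW)|\le\sqrt{2F(\bW)}\le b$.

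The right-hand side of \eqref{eq:id1} becomes $\frac12\langle\Delta,A\Delta\rangle$ plus a term of absolute value at most $\frac\epsilon2\|\Delta\|_2^2$. Since $G^2+\epsilon\le1/\eta$, this proves (a).

In case (b) we also have $\frac1n\sum_{i\in I}|r_i(\bV)|\le b$. So the right-hand side of \eqref{eq:id2} becomes $A\Delta$ plus a vector of norm at most $\epsilon\|\Delta\|_2$. Since $\eta G^2\le1$, we have $\|\Delta-\eta A\Delta\|_2\le\|\Delta\|_2$, which proves (b).
\end{proof}

The next lemma is the usual descent and path length argument (see \cite{richards}), carried out inside $\B$.

\begin{lemma}[Descent]\label{lem:descent}
For every sample $S$ and $0\le t\le T$, we have $\bW_t\in\B$ and $L_S(\bW_t)\le b^2/2$. Moreover,
\begin{equation}\label{eq:descent}
L_S(\bW_{j+1})\le L_S(\bW_j)-\frac\eta2\|\nabla L_S(\bW_j)\|_2^2\qquad(0\le j<T).
\end{equation}
\end{lemma}

\begin{proof}
Suppose \eqref{eq:descent} holds for all $j<t$, which is vacuous for $t=0$. Then $L_S(\bW_t)\le L_S(\bW_0)\le b^2/2$, and
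\[
\|\bW_t-\bW_0\|_2^2\le\eta^2t\sum_{j<t}\|\nabla L_S(\bW_j)\|_2^2\le2\eta tL_S(\bW_0)\le b^2\eta t.
\]
In particular $\bW_t\in\B$. If $t<T$, the next step has length at most $\eta Gb\le b\sqrt\eta$, so $\bW_{t+1}\in\B$ as well. The upper bound in Lemma~\ref{lem:secant}(a), with $F=L_S$, $\bW=\bW_t$ and $\bV=\bW_{t+1}$, now gives \eqref{eq:descent} for $j=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $S'$ be $S$ with $z_1$ replaced by an independent copy $z_1'$, and let $\{\bW_j'\}$ be the GD iterates on $S'$. The function $F=\frac1n\sum_{i\ge2}\ell(\cdot\,;z_i)$ is bounded above by both $L_S$ and $L_{S'}$. By Lemma~\ref{lem:descent}, we may therefore apply Lemma~\ref{lem:secant}(b) to $\bW_j$ and $\bW_j'$. Since $\|\nabla\ell\|_2\le G|r|$ on $\B$, we obtain
\[
\|\bW_{j+1}-\bW_{j+1}'\|_2\le(1+\eta\epsilon)\|\bW_j-\bW_j'\|_2+\frac{\eta G}{n}\big(|r(\bW_j;z_1)|+|r(\bW_j';z_1')|\big).
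\]
Unroll this from $\bW_0=\bW_0'$ and use that $r(\cdot\,;z_1)$ is $G$-Lipschitz on $\B$:
\begin{equation}\label{eq:residual}
|r(\bW_t';z_1)|\le|r(\bW_t;z_1)|+\frac{K\eta G^2}{n}\sum_{j=0}^{t-1}\big(|r(\bW_j;z_1)|+|r(\bW_j';z_1')|\big).
\end{equation}
The iterate $\bW_t'$ is independent of $z_1$ and has the law of $\bW_t$, so $\E[r(\bW_t';z_1)^2]=2\E[L(\bW_t)]$. GD does not depend on the order of the sample, so $\E[r(\bW_j;z_1)^2]=\E[r(\bW_j';z_1')^2]=2\E[L_S(\bW_j)]$ for all $j\le t$. Taking $L^2$ norms in \eqref{eq:residual} and applying the triangle inequality proves the theorem.
\end{proof}

\subsection{Proof of the Optimization Bound}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $\bU\notin\B$, then $\|\bU-\bW_0\|_2^2/(2\eta t)\ge2b^2\ge L_S(\bW_t)$ and there is nothing to prove. Let $\bU\in\B$, $D_j=\|\bW_j-\bU\|_2^2$ and $q=1+\eta\epsilon$. For $j<t$ we have $L_S(\bW_t)\le L_S(\bW_{j+1})$. Hence \eqref{eq:descent} and the lower bound in Lemma~\ref{lem:secant}(a), with $\bW=\bW_j$ and $\bV=\bU$, give
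\begin{align*}
2\eta\big(L_S(\bW_t)-L_S(\bU)\big)&\le2\eta\big(L_S(\bW_j)-L_S(\bU)\big)-\eta^2\|\nabla L_S(\bW_j)\|_2^2\\
&\le\eta\epsilon D_j+2\eta\langle\nabla L_S(\bW_j),\bW_j-\bU\rangle-\eta^2\|\nabla L_S(\bW_j)\|_2^2\\
&=qD_j-D_{j+1}.
\end{align*}
Divide by $q^{j+1}$ and sum over $j=0,\dots,t-1$:
\[
2\eta\big(L_S(\bW_t)-L_S(\bU)\big)\sum_{j=1}^tq^{-j}\le D_0-q^{-t}D_t\le D_0.
\]
The theorem follows because $\sum_{j=1}^tq^{-j}\ge t/K$.
\end{proof}

\subsection{Proof of the Excess Risk Bound}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix a deterministic $\bU$ and put $Q=L(\bU)+K\|\bU-\bW_0\|_2^2/(2\eta T)$. Taking expectations in Theorem~\ref{thm:opt} gives $\E[L_S(\bW_t)]\le TQ/t$ for $t\in[T]$.

For $t=0$ we have $\E[L_S(\bW_0)]=L(\bW_0)\le2TQ$. Indeed, if $\bU\notin\B$, then $L(\bW_0)\le b^2/2\le Q$. If $\bU\in\B$, the Lipschitz bound on $r$ gives $L(\bW_0)\le2L(\bU)+G^2\|\bU-\bW_0\|_2^2$, and $G^2\le1/\eta$. Therefore
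\[
\sum_{t=0}^{T-1}\sqrt{\E[L_S(\bW_t)]}\le\sum_{t=0}^{T-1}\sqrt{\frac{2TQ}{t+1}}\le3T\sqrt Q.
\]
With $\theta=6K\eta TG^2/n$, Theorem~\ref{thm:gen} now yields $\sqrt{\E[L(\bW_T)]}\le(1+\theta)\sqrt Q$, which is \eqref{eq:oracle}.

For $\bU=\bW^*_{1/(\eta T)}$ we have $Q\le L(\bW^*)+K\Lambda_{1/(\eta T)}$, because $K\ge1$ and $L(\bU)\ge L(\bW^*)$. Thus
\[
\E[L(\bW_T)]-L(\bW^*)\le\theta(2+\theta)L(\bW^*)+K(1+\theta)^2\Lambda_{\frac1{\eta T}}.
\]
Under the additional hypotheses, $K$ and $\theta$ are $\O(1)$, and \eqref{eq:excess} follows.
\end{proof}

\section{Proofs for Neural Networks}\label{app:nets}

It remains to find $G$ and $H$. Both networks have the form $f=m^{-c}\langle\ba,\sigma(\bp)\rangle$ for some $\bp=\bp(\bW)\in\R^m$. Let a dot denote $d/ds$ at $s=0$ along a line $\bW+s\bV$ with $\|\bV\|_2=1$. Then $\|\nabla f\|_2$ and $\|\nabla^2f\|_{op}$ are the suprema of $|\dot f|$ and $|\ddot f|$ over such $\bV$. The chain rule and the Cauchy--Schwarz inequality give
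\begin{equation}\label{eq:chain}
|\dot f|\le B_{\sigma'}m^{\frac12-c}\|\dot\bp\|_2,\qquad|\ddot f|\le B_{\sigma''}m^{-c}\|\dot\bp\|_2^2+B_{\sigma'}m^{\frac12-c}\|\ddot\bp\|_2.
\end{equation}
Assumption~\ref{ass:data} gives $b\le\sqrt{2c_0}$.

\subsection{Two-layer Networks}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $\bp=\bW\bx$, so $\|\dot\bp\|_2\le c_\bx$ and $\ddot\bp=0$. By \eqref{eq:chain} we may take
\[
G=B_{\sigma'}c_\bx m^{\frac12-c},\qquad H=B_{\sigma''}c_\bx^2m^{-c}.
\]
Since $b\le m^{1-c}B_\sigma+c_y$, we have $G^2+bH\le\rho$, so \eqref{eq:reg} holds. Since $b\le\sqrt{2c_0}$, condition \eqref{eq:width2} gives $\epsilon\eta T=\O(1)$. Finally, $\eta TG^2=\O(\eta Tm^{1-2c})=\O(n)$, and \eqref{eq:excess} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The hypotheses give $\gamma>0$ and $1-c\le\gamma$. In both cases $\eta Tm^{1-2c}\asymp m^{1-c}\le m^\gamma\lesssim n$, so Theorem~\ref{thm:two} applies. Also $\Lambda_{1/(\eta T)}\lesssim m^{1-2\mu-c}=m^{-\gamma}$. The excess risk is therefore $\O\big(m^\gamma L(\bW^*)/n+m^{-\gamma}\big)$. Substitute $m$ and use $L(\bW^*)\le c_0$.
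\end{proof}

\subsection{Three-layer Networks}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Here $\bp=m^{-c}\bW^{(2)}\bh$ with $\bh=\sigma(\bW^{(1)}\bx)$, and
\[
\|\bh\|_2\le B_\sigma\sqrt m,\qquad\|\dot\bh\|_2\le B_{\sigma'}c_\bx,\qquad\|\ddot\bh\|_2\le\|\ddot\bh\|_1\le B_{\sigma''}c_\bx^2.
\]
On $\B$ we have $\|\bW^{(2)}\|_{op}\le M:=\|\bW_0^{(2)}\|_{op}+2b\sqrt{\eta T}$. Hence
\begin{align*}
\|\dot\bp\|_2&=m^{-c}\|\bV^{(2)}\bh+\bW^{(2)}\dot\bh\|_2\le m^{-c}\big(B_\sigma\sqrt m+B_{\sigma'}c_\bx M\big),\\
\|\ddot\bp\|_2&=m^{-c}\|2\bV^{(2)}\dot\bh+\bW^{(2)}\ddot\bh\|_2\le m^{-c}\big(2B_{\sigma'}c_\bx+B_{\sigma''}c_\bx^2M\big).
\end{align*}
Put $\delta=m^{\frac12-2c}\big(\sqrt{\eta T}+\|\bW_0^{(2)}\|_{op}\big)$. For $C\ge1$, condition \eqref{eq:width3} and $\eta T\ge1$ give $\delta\le\eta T\delta\le1/C\le1$. We also have $m^{\frac12-2c}(1+M)=\O(\delta)$ and $m^{1-3c}\le m^{\frac12-2c}\le\delta$. By \eqref{eq:chain} we may therefore take
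\[
G=B_\sigma B_{\sigma'}m^{1-2c}+\O(\delta),\qquad H=\O\big(m^{1-3c}+m^{c-1}\delta^2+\delta\big)=\O(\delta).
\]
So there is a constant $C_1$, depending only on the constants in Assumptions~\ref{ass:act} and \ref{ass:data}, such that
\[
\epsilon\le C_1\delta,\qquad G^2+\epsilon\le2B_\sigma^2B_{\sigma'}^2m^{2-4c}+C_1\delta.
\]
Choose $C=\max\{1,3C_1\}$. Then \eqref{eq:width3} gives $\epsilon\eta T\le\frac13$ and $\eta(G^2+\epsilon)\le\frac23+\frac13$, so \eqref{eq:reg} holds. Finally, $G=\O(1)$ and $\eta T=\O(n)$, and \eqref{eq:excess} applies.
\end{proof}

\end{document}
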